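\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\D}{\mathcal D}
\newcommand{\Reg}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Global Convergence for FedSLR\\
via a Truncated Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedSLR is a personalized federated learning method that trains a low-rank
global model together with sparse local corrections. Its main guarantee is
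that, under a Kurdyka--{\L}ojasiewicz (KL) condition, the global model
converges to a stationary point at a finite, linear or sub-linear rate.
However, the KL inequality is local, and existing proofs spend much of their
effort keeping the iterates where it applies. We remove that step. The
distance to a cluster point, truncated at the radius of the KL neighborhood,
plus a power of the potential gap, is non-increasing in \emph{every} round.
It tends to zero along a subsequence, so it tends to zero. The complete
proof, with explicit rates, takes about a page and does not need bounded
gradients. The published statement contains errors, notably in the sub-linear
exponent and at the largest step size. We correct them, and show by examples
that the corrected exponent and step-size range cannot be improved.
\end{abstract}

\section{Introduction}
FedSLR \citep{huang2023} learns a model shared by $M$ clients, called the
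global knowledge representation (GKR). In each round the clients solve
regularized local problems, and the server takes one proximal step for a
nuclear-norm penalty. The main theorem of that paper, its Theorem~2, concerns
the last iterate. If the iterates have a cluster point and a potential
function has the KL property, then the whole GKR sequence converges to a
stationary point, at a rate determined by the KL exponent.

The original proof first establishes a subsequence theorem and then derives
rates and finite length of the trajectory. It applies the KL inequality at
every iterate, although that inequality is only assumed locally. Complete
proofs for related methods, such as that of \citet{li2016}, need a further
argument: choose a good starting index, show by induction that the iterates
never leave the KL neighborhood, sum the step lengths, and apply the Cauchy
criterion. This suggests a question:
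\begin{quote}
Can convergence be proved without first confining the iterates to the region
where the KL inequality holds?
\end{quote}

It can. Let $y_t$ be the tuple of local models, $y^*$ its cluster point, $r_t$
the potential gap, and $\varphi$ the function in the KL inequality. For
suitable constants $\rho,K>0$, consider
\[
V_t=\min\{|y_t-y^*|,\rho\}+K\varphi(r_t).
\]
Within distance $\rho$ of $y^*$, the KL inequality makes the second term fall
by at least as much as the first can rise. Farther away, the first term is
already at its maximum. So $V_t$ never increases, and the existence of the
cluster point forces $V_t\to0$.

Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We give a self-contained proof of the convergence theorem for FedSLR
(Theorem~\ref{thm:main}, proved in Appendix~\ref{app:proof}). It consists of
one lemma about a single round, the monotonicity of $V_t$, and a scalar
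recursion for the rates.
\item We use fewer assumptions than the original. Bounded gradients are not
needed, and the KL property is used at a single point.
\item We identify the parts of the published statement that are false
(Remark~\ref{rem:compare} and Proposition~\ref{prop:sharp}). The examples
serve only to show that our version has full strength. The proof of
Theorem~\ref{thm:main} does not use them.
\end{itemize}

\section{Related Work}
\textbf{Splitting methods.} The GKR iteration is a consensus form of ADMM, or
equivalently of Douglas--Rachford splitting, as is FedDR \citep{tran2021}. The
closest earlier analysis is that of \citet[Theorems~1--3]{li2016}. They prove
subsequence convergence, whole-sequence convergence and the three rates for
nonconvex Douglas--Rachford splitting. Their regularizer is more general, and
their step-size range under $L$-smoothness alone is smaller.
\citet{themelis2020} obtain the tight range with a shorter descent
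computation. Lemma~\ref{lem:round}(a) below is a special case of their
inequality (4.6), and parts (b) and (c) follow the estimates of Li and Pong.
More recently, \citet{atenas2023} studies weakly convex problems through the
Douglas--Rachford envelope, \citet{dai2026} prove asymptotic stationarity for
an inexact form of the GKR iteration with partial participation, and
\citet{lin2026} obtain KL rates for ADMM with two nonsmooth blocks.

\textbf{Convergence under the KL property.} Bounding the length of a step by
the decrease of $\varphi(r_t)$ is {\L}ojasiewicz's idea, brought to descent
methods by \citet{absil2005}. The derivation of rates from a scalar recursion
follows \citet{attouch2009} and \citet{li2016}. Locality is usually handled in
one of two ways. The first traps the iterates near a cluster point
\citep{absil2005,attouch2013,li2016,bento2024}. The second assumes bounded
iterates and makes the inequality uniform over their compact cluster set
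\citep{bolte2014}. The untruncated sum $|y_t-y^*|+K\varphi(r_t)$ already
appears in the proof of Theorem~2 of \citet{li2016}, as a smallness condition
at the index where their induction starts.

The shortest complete route we know from this literature combines the descent
estimate of Themelis and Patrinos with the trapping argument and rates of Li
and Pong. We keep the one-round estimates and the recursion, and reprove them.
Our contribution is the truncation, which we have not seen used for this
purpose. It replaces the choice of a starting index, the trapping induction,
the summation of steps and the Cauchy argument by the single inequality
$V_{t+1}\le V_t$.

\section{Problem Setup}
\textbf{The global problem.} Client $i\in\{1,\dots,M\}$ has a differentiable
loss $f_i:\R^d\to\R$, and $f=\frac1M\sum_i f_i$. The GKR is meant to be a
stationary point of $f+\Reg$, where $\Reg(w)=\lambda\sum_l\|W_l\|_*$,
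$\lambda\ge0$, and $W_l$ is the weight matrix of layer $l$. We use only that
$\Reg:\R^d\to\R$ is convex, and hence continuous.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\dist$ for
Euclidean distance, $\partial$ for the limiting subdifferential, and
$s_+=\max\{s,0\}$. For tuples $a,b\in(\R^d)^M$, let
\[
\langle a,b\rangle=\frac1M\sum_i a_i^{\top}b_i,\qquad
|a|=\langle a,a\rangle^{1/2},\qquad \bar a=\frac1M\sum_i a_i ,
\]
so that $\|\bar a\|\le|a|$. A vector $x\in\R^d$ is identified with the tuple
$(x,\dots,x)$. The function $F(y)=\frac1M\sum_i f_i(y_i)$ has gradient
$G(y)=(\nabla f_i(y_i))_i$ for this inner product.

\section{Methodology}
\textbf{The GKR iteration.} Let $w_t$ be the server model, $y_t$ the tuple of
local models, and $\gamma_t$ the tuple of auxiliary variables. From an
arbitrary initialization, FedSLR with step size $\eta$ computes
\begin{align}
y_{i,t+1}&=\argmin_{x}\Big\{f_i(x)-\gamma_{i,t}^{\top}x
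 +\frac1{2\eta}\|w_t-x\|^2\Big\},\label{eq:local}\\
\gamma_{t+1}&=\gamma_t+(w_t-y_{t+1})/\eta,\label{eq:aux}\\
w_{t+1}&=\Prox_{\eta\Reg}(\bar y_{t+1}-\eta\bar\gamma_{t+1}).\label{eq:server}
\end{align}
Our $y_{i,t}$ and $\eta$ are the $w_{i,t}$ and $\eta_g$ of \citet{huang2023}.
The second phase of FedSLR fits the sparse local components. It does not feed
back into \eqref{eq:local}--\eqref{eq:server}, and we do not study it.

\textbf{The convergence criterion.} We write $z_t=(w_t,y_t,\gamma_t)$ and
measure stationarity by
\[
g_t=\dist\big(0,\nabla f(w_t)+\partial\Reg(w_t)\big).
\]

\section{Theoretical Analysis}
We state the assumptions and the theorem, and then compare the theorem with
the published version.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz. Hence $G$ is $L$-Lipschitz for $|\cdot|$.
\end{assumption}

\begin{definition}[Potential function]
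For $x\in\R^d$ and $y,\gamma\in(\R^d)^M$, let
\[
\D(x,y,\gamma)=F(y)+\Reg(x)+\langle\gamma,x-y\rangle+\frac1{2\eta}|x-y|^2 .
\]
\end{definition}

\begin{assumption}[KL property at a cluster point]\label{as:kl}
The sequence $(z_t)$ has a cluster point $z^*=(w^*,y^*,\gamma^*)$. There are a
neighborhood $U$ of $z^*$ and a function $\varphi(s)=cs^{1-\theta}$, with
$c>0$ and $\theta\in[0,1)$, such that
\begin{equation}\label{eq:kl}
\varphi'\big(\D(z)-\D(z^*)\big)\,\dist\big(0,\partial\D(z)\big)\ge1
\quad\text{for all $z\in U$ with $\D(z)>\D(z^*)$.}
\end{equation}
\end{assumption}

\begin{remark}
The potential is that of \citet{huang2023}, and both assumptions follow from
theirs. The usual definition of the KL property also restricts \eqref{eq:kl}
to $\D(z)<\D(z^*)+\nu$ for some $\nu>0$. Since $\D$ is continuous, this
restriction disappears on shrinking $U$.
\end{remark}

Put $r_t=\D(z_t)-\D(z^*)$. For $0<\eta<1/(2L)$, define the positive constants
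\[
\alpha=\frac1{2\eta}-\frac L2-\eta L^2,\qquad
\beta=(1+\eta L)\sqrt{1+\eta^{-2}},\qquad
A=\frac{(1+\eta L)^2}{\eta\sqrt\alpha},\qquad
\kappa=\frac{\alpha}{c^2(1-\theta)^2\beta^2}.
\]

\begin{theorem}[Global convergence of the GKR]\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:kl} hold, and let
$0<\eta<1/(2L)$. Then $z_t\to z^*$ and $0\in\nabla f(w^*)+\partial\Reg(w^*)$.
Moreover, there is $t_0\ge1$ for which the following holds.
\begin{itemize}[leftmargin=*]
\item If $\theta=0$, then $g_T=0$ for all $T\ge t_0$.
\item If $\theta\in(0,\frac12]$, then for all $T>t_0$,
\[
g_T\le A\sqrt{r_{t_0}\,(1-\kappa)_+^{\,T-t_0}} .
\]
\item If $\theta\in(\frac12,1)$, then for all $T\ge t_0$,
\[
g_T\le A\big((2\theta-1)\,\kappa\,(T-t_0+1)\big)^{-1/(4\theta-2)} .
\]
In particular, there is a constant $C$ with $g_T\le C\,T^{-1/(4\theta-2)}$ for
all $T\ge1$. If $z_t\in U$ for all $t\ge1$, one can take $t_0=1$ and
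$C=A((2\theta-1)\kappa)^{-1/(4\theta-2)}$.
\end{itemize}
\end{theorem}

\begin{remark}[Comparison with the published statement]\label{rem:compare}
Theorem~2 of \citet{huang2023}, which has constants $C_1,\dots,C_5$, is not
correct as printed. Theorem~\ref{thm:main} is that result with four repairs.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Constants.} The printed $C_2$ is said to be positive but equals
$-\alpha$. The derivation of $C_1=4(1+\eta^2L^2)(\eta^{-1}+L^2)$ drops a
square, and $\eta^{-1}$ should be $\eta^{-2}$. After these corrections,
$A^2\le C_1/C_2$, $\beta<C_3$ and $\kappa>C_4$, so our constants are at least
as good.
\item \emph{Exponent.} The printed sub-linear rate is $T^{-(4\theta-2)}$,
although the recursion used to derive it gives $T^{-1/(4\theta-2)}$, as in
\citet{li2016}. For $\theta\le\frac34$ our rate implies the printed one. For
$\theta>\frac34$ the printed rate is false, by
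Proposition~\ref{prop:sharp}(a).
\item \emph{Early rounds.} The sub-linear bound is claimed for every $T\ge1$
with the explicit constant $C_5$. We recover this, with the corrections above,
when the KL inequality applies at all iterates, as the original proof assumes.
Under the local KL property alone it is false, by
Proposition~\ref{prop:sharp}(b).
\item \emph{Step size.} The printed range includes $\eta=1/(2L)$. There
$C_2=0$, so the linear and sub-linear bounds are undefined. Convergence of
$w_t$ can also fail there, by Proposition~\ref{prop:sharp}(c).
\end{enumerate}
\end{remark}

\begin{proposition}[The repairs are necessary]\label{prop:sharp}
Each of the following occurs for an instance with $\lambda=0$ and bounded
iterates, in which the losses are $L$-smooth and bounded below, their
gradients are bounded, and $\D$ has the KL property with exponent $\theta$ at
every point.
\begin{enumerate}[label=(\alph*),leftmargin=*]
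\item For any given $\theta\in(\frac12,1)$, we have $\eta<1/(2L)$ and
$\limsup_T T^{1/(4\theta-2)}g_T>0$.
\item For any given $\theta\in(\frac12,1)$, we have $\eta<1/(2L)$ and
$g_1>C_5$, where $C_5=\sqrt{C_1/C_2}\,((2\theta-1)C_4)^{-1/(4\theta-2)}$ and
$C_2=\alpha$.
\item We have $\theta=\frac12$ and $\eta=1/(2L)$, and $(w_t)$ does not
converge.
\end{enumerate}
\end{proposition}

\section{Conclusion}
Truncating the distance to a cluster point turns the local KL inequality into
a monotonicity statement valid in every round. For FedSLR this gives
convergence of the whole sequence directly from the estimates for one round,
and the rates then follow from a scalar recursion. Under the stated
assumptions, the sub-linear exponent cannot be increased and the step-size
interval cannot be closed.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
\textbf{Proof sketch.} Lemma~\ref{lem:round} compares the decrease of $\D$,
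its subgradient and $g_t$ with the length of the clients' step. The decrease
gives $r_t\downarrow0$ and stationarity of $w^*$. The truncated Lyapunov
function gives convergence, and squaring the KL inequality gives the rates.

We use three textbook facts \citep{rw1998}. The proximal map of a finite
convex function is continuous. Its subdifferential has a closed graph. The
subdifferential of a $C^1$ function plus a convex function is the gradient of
the first plus the convex subdifferential of the second.

\subsection{Facts}
\begin{fact}[Optimality conditions]\label{fact:opt}
For $t\ge1$ we have $\gamma_t=G(y_t)$, and $w_t$ minimizes
$\D(\cdot,y_t,\gamma_t)$. In particular,
$-\bar\gamma_t-(w_t-\bar y_t)/\eta\in\partial\Reg(w_t)$.
\end{fact}
The first claim is the optimality condition of \eqref{eq:local} combined with
\eqref{eq:aux}. The second is \eqref{eq:server} after completing the square.

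\subsection{Key lemma}
\begin{lemma}[One round]\label{lem:round}
For $t\ge1$, let $s_t=|y_{t+1}-y_t|$. Then
\[
\text{(a)}\ \ r_t-r_{t+1}\ge\alpha s_t^2,\qquad
\text{(b)}\ \ \dist(0,\partial\D(z_t))\le\beta s_t,\qquad
\text{(c)}\ \ g_t\le A\sqrt\alpha\,s_t .
\]
\end{lemma}
\begin{proof}
Put $a=y_{t+1}-y_t$, $b=w_t-y_{t+1}$ and $e=w_t-y_t=a+b$. By \eqref{eq:aux},
$b=\eta(\gamma_{t+1}-\gamma_t)$. Fact~\ref{fact:opt} therefore gives
$|b|\le\eta Ls_t$, and so $|e|\le(1+\eta L)s_t$.

(a) Use the minimality of $w_{t+1}$, and substitute
$\gamma_t=\gamma_{t+1}-b/\eta$:
\[
r_t-r_{t+1}\ge\D(w_t,y_t,\gamma_t)-\D(w_t,y_{t+1},\gamma_{t+1})
=\big[F(y_t)-F(y_{t+1})+\langle\gamma_{t+1},a\rangle\big]
+\frac{|a|^2}{2\eta}-\frac{|b|^2}{\eta}.
\]
Since $\gamma_{t+1}=G(y_{t+1})$, the bracket is at least $-\frac L2s_t^2$ by
smoothness. The last term is at least $-\eta L^2s_t^2$.

(b) By Fact~\ref{fact:opt}, $\partial\D(z_t)$ contains
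$\big(0,-e/(\eta M),e/M\big)$. The Euclidean norm of this vector is
$\sqrt{(1+\eta^{-2})/M}\,|e|\le\beta s_t$.

(c) By Fact~\ref{fact:opt}, $\nabla f(w_t)+\partial\Reg(w_t)$ contains the mean
of the tuple $G(w_t)-G(y_t)-e/\eta$. Its norm is at most
$(L+1/\eta)|e|\le A\sqrt\alpha\,s_t$.
\end{proof}

\subsection{Formal proof}
Throughout, $t\ge1$.

\textbf{Stationarity.} By Lemma~\ref{lem:round}(a), $r_t$ is non-increasing.
It tends to $0$ along a subsequence because $\D$ is continuous. Hence
$r_t\downarrow0$, and parts (a) and (c) give
\begin{equation}\label{eq:gap}
g_t\le A\sqrt{r_t}\longrightarrow0 .
\end{equation}
Since $\nabla f+\partial\Reg$ has a closed graph, $w^*$ is stationary.

\textbf{Convergence.} By Fact~\ref{fact:opt} and \eqref{eq:server},
$z_t=Z(y_t)$ for a fixed continuous map $Z$, and so $z^*=Z(y^*)$. Choose
$\rho>0$ such that $Z(y)\in U$ whenever $|y-y^*|<\rho$, and set
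\[
V_t=\min\{|y_t-y^*|,\rho\}+\frac\beta\alpha\,\varphi(r_t).
\]
We claim that $V_{t+1}\le V_t$ for every $t$. If $|y_t-y^*|\ge\rho$ or
$s_t=0$, neither term can increase. Otherwise $z_t\in U$ and
$r_t\ge\alpha s_t^2>0$. Whenever $z_t\in U$ and $r_t>0$, \eqref{eq:kl} and
Lemma~\ref{lem:round}(b) give
\begin{equation}\label{eq:step}
\beta s_t\,\varphi'(r_t)\ge1 .
\end{equation}
By concavity of $\varphi$,
\[
\varphi(r_t)-\varphi(r_{t+1})\ge\varphi'(r_t)(r_t-r_{t+1})
\ge\varphi'(r_t)\,\alpha s_t^2\ge\frac\alpha\beta\,s_t .
\]
So the second term of $V_t$ falls by at least $s_t$, while the first rises by
at most $s_t$. This proves the claim. Since $V_t\to0$ along a subsequence,
$V_t\to0$. Thus $y_t\to y^*$ and $z_t=Z(y_t)\to z^*$.

\textbf{Rates.} Take $t_0$ such that $z_t\in U$ for all $t\ge t_0$. Squaring
\eqref{eq:step} and using Lemma~\ref{lem:round}(a) gives
\begin{equation}\label{eq:rec}
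r_t\ge r_t-r_{t+1}\ge\kappa\,r_t^{2\theta}
\qquad\text{whenever $t\ge t_0$ and $r_t>0$.}
\end{equation}
\begin{itemize}[leftmargin=*]
\item Let $\theta=0$. Increase $t_0$ so that $r_{t_0}<\kappa$. Then
\eqref{eq:rec} forces $r_T=0$ for $T\ge t_0$.
\item Let $\theta\in(0,\frac12]$. Increase $t_0$ so that $r_{t_0}\le1$. For
$t\ge t_0$ we have $r_t^{2\theta}\ge r_t$, and hence
$r_{t+1}\le(1-\kappa)_+\,r_t$.
\item Let $m=2\theta-1\in(0,1)$, and let $T\ge t_0$ with $r_T>0$. For
$t_0\le t<T$, convexity of $s\mapsto s^{-m}$ and \eqref{eq:rec} give
\[
r_{t+1}^{-m}-r_t^{-m}\ge m\,r_t^{-2\theta}(r_t-r_{t+1})\ge m\kappa .
\]
Also $r_{t_0}^{-m}\ge\kappa\ge m\kappa$ by \eqref{eq:rec}. Adding these
inequalities yields $r_T\le(m\kappa(T-t_0+1))^{-1/m}$, which also holds if
$r_T=0$.
\end{itemize}
Inserting these bounds into \eqref{eq:gap} proves the theorem. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
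This appendix is needed only for Remark~\ref{rem:compare}. Throughout,
$\Reg=0$.

\textbf{Proof sketch.} For (a) and (b) we add narrow spikes to the derivative
of $|x|^p/p$. They raise the gradient at some iterates without improving the
order of convergence. For (c), two clients oscillate forever in one
coordinate, and this drives the other coordinates along a spiral. The spiral
is modeled on the classical ``Mexican hat'' example; see \citet{absil2005}.

\subsection{Key lemmas}
\begin{lemma}[Transfer of the KL property]\label{lem:transfer}
Let Assumption~\ref{as:smooth} hold and let $\theta\in[\frac12,1)$. Suppose
that, for some $C$, we have $|f(x)-f(x^\circ)|^\theta\le C\|\nabla f(x)\|$ near
every critical point $x^\circ$ of $f$. Then $\D$ has the KL property at every
point, with exponent $\theta$ and a common constant $c$.
\end{lemma}
\begin{proof}
Let $z=(x,y,\gamma)$ and $n=\|\nabla\D(z)\|$. The partial derivatives in
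$\gamma$, $y$ and $x$ show in turn that $x-y$, $\gamma-G(y)$ and $\bar\gamma$
are $O(n)$. By smoothness, $\nabla f(x)=O(n)$ and $\D(z)=f(x)+O(n^2)$. Near a
critical point $z^\circ$ of $\D$, it follows that
$|\D(z)-\D(z^\circ)|=O(n^{1/\theta}+n^2)=O(n^{1/\theta})$. Near any other
point, the KL inequality holds for every $c$ by continuity.
\end{proof}

Identify $\R^2$ with $\mathbb C$. For large integers $t$, set
\[
\omega_t=\log\log t,\qquad
v_t=\Big(1+\frac1{\omega_t}\Big)e^{\mathrm i\omega_t},\qquad
p_t=\frac1{t\log^2t},\qquad
u_t=\prod_{j\ge t}\frac{1+4p_{j+1}}{1-4p_j}.
\]
Since $\sum_t p_t<\infty$, the product converges and $u_t\to1$.

\begin{lemma}[A spiral]\label{lem:spiral}
For every $\varepsilon>0$ there is a $C^2$ function $P:\R^2\to[0,\infty)$, with
$P$, $\|\nabla P\|$ and $\|\nabla^2P\|$ at most $\varepsilon$, such that
$P(v_t)=p_t$ and $u_t^2\nabla P(v_t)=v_{t-1}-v_t$ for all large $t$.
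\end{lemma}
\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ near $0$ and has support in
$(-1,1)$. The map
$(\omega,\sigma)\mapsto v=(1+1/(\omega+\sigma))e^{\mathrm i\omega}$ is
injective on $\{\omega>2,\ |\sigma|<1\}$. The derivatives of its inverse grow
polynomially in $\omega$, because $\sigma=1/(\|v\|-1)-\omega$. On its image
put
\[
P_0=\exp(-e^\omega-2\omega)\,\chi(\sigma)\,\zeta(\omega-\Omega),
\]
where $\zeta$ is a fixed smooth step rising from $0$ to $1$ on $[0,1]$. Put
$P_0=0$ elsewhere. The exponential factor and its derivatives decay faster
than every power of $\omega$, and $\omega\sim1/(\|v\|-1)$. So $P_0$ is smooth,
also across the unit circle, and its $C^2$ norm is below $\varepsilon/2$ for
large $\Omega$.

Let $d_t=1/(t\log t)$, so that $\omega_{t+1}-\omega_t\sim d_t$. For large $t$
we have $P_0(v_t)=p_t$. Both $\nabla P_0(v_t)$ and $(v_{t-1}-v_t)/u_t^2$ equal
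$-d_t\,\mathrm ie^{\mathrm i\omega_t}+o(d_t)$. Hence
$m_t=(v_{t-1}-v_t)/u_t^2-\nabla P_0(v_t)$ is $o(d_t)$. Define
\[
P(v)=P_0(v)+\sum_{t\ge N}m_t^{\top}(v-v_t)\,\chi\big(4\|v-v_t\|/d_t\big).
\]
For large $N$ the terms have disjoint supports, because
$\|v_s-v_t\|\ge d_t/2$ for $s>t\ge N$. Indeed, this distance is at least
$\frac2\pi(\omega_{t+1}-\omega_t)$ if $\omega_s-\omega_t\le\pi$, and at least
$1/\omega_t-1/(\omega_t+\pi)$ otherwise. The $t$-th term has $C^2$ norm
$o(1)$, so the series converges in $C^2$. That term has size $o(d_t^2)$. On
its support, $\omega-\omega_t=O(d_t)$ and $\sigma=O(\omega_t^2d_t)$, so
$P_0\sim p_t=t\,d_t^2$ there. Thus, for large $N$, $P$ is nonnegative and has
all the stated properties.
\end{proof}

\subsection{Formal proof}
\textbf{Part (a).} Let $M=d=1$, $p=1/(1-\theta)>2$ and $x_k=4^{-k}$. Let $f$ be
even, with $f(0)=0$ and
\[
f'(x)=\min\{x,1\}^{p-1}+\sum_{k\ge1}\Big(\tfrac14x_k^{p/2}-|x-x_k|\Big)_+
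\qquad(x\ge0).
\]
The $k$-th spike is supported in $[3x_k/4,5x_k/4]$ and has area $x_k^p/16$.
Hence $f'$ is bounded and Lipschitz with $L=p$. Near the only critical point
$0$ we have $0\le f(x)=O(|x|^p)$ and $|f'(x)|\ge|x|^{p\theta}$, so
Lemma~\ref{lem:transfer} applies.

Take $\eta<1/(2L)$, $w_0=y_0=1$ and $\gamma_0=0$. For $t\ge1$ the iteration
reads
\[
y_{t-1}=y_t+\eta f'(y_t),\qquad w_t=y_t-\eta f'(y_t).
\]
Thus $y_t>0$ and $y_t\downarrow0$. Since $\eta L<\frac12$,
\begin{equation}\label{eq:compare}
\tfrac12f'(y_t)\le f'(x)\le\tfrac32f'(y_t)\qquad\text{for }x\in[w_t,y_{t-1}].
\end{equation}
Let $T_k$ be the first $t$ with $y_t\le x_k$. By \eqref{eq:compare},
$g_{T_k}\ge f'(x_k)/3\ge x_k^{p/2}/12$. The intervals $[y_t,y_{t-1}]$ with
$t\le T_k$ cover $[2x_k,3x_k]$, where all spikes vanish. By
\eqref{eq:compare}, each one that meets $[2x_k,3x_k]$ has length at most
$2\eta(3x_k)^{p-1}$. Therefore $T_k\ge x_k^{2-p}/(2\eta\,3^{p-1})$. Since
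$1/(4\theta-2)=p/(2p-4)$, the products $T_k^{1/(4\theta-2)}g_{T_k}$ are bounded
away from zero.

\textbf{Part (b).} Use the instance of (a) for an exponent in
$(\frac12,\theta)$. After shrinking neighborhoods, $\D$ has the KL property
with exponent $\theta$ and any $c>0$. Now $C_4=C_2/(C_3^2c^2(1-\theta)^2)$, and
$C_1,C_2,C_3$ do not depend on $c$. So $C_5\to0$ as $c\to0$, whereas $g_1>0$
by \eqref{eq:compare}.

\textbf{Part (c).} Let $M=2$, $d=3$ and $\eta=1$, and take $P$ from
Lemma~\ref{lem:spiral} with $\varepsilon$ small. Let $h$ be even, with $h(0)=0$
and $h'(u)=-\min\{u/2,(6-u)_+/4\}$ for $u\ge0$. Fix a smooth function $k$ with
support in $(-3,3)$ and $k(u)=u^2$ on $[-2,2]$. Give both clients the loss
\[
f(u,v)=h(u)+k(u)P(v),\qquad(u,v)\in\R\times\R^2 .
\]
This function is $C^1$, and both it and its gradient are bounded.

We check that $L=\frac12$ is valid. For $|u|>2$ with $|u|\ne6$, the Hessian has
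norm at most $\frac14+O(\varepsilon)$. For $|u|<2$, its quadratic form at a
unit vector $(a,b)\in\R\times\R^2$ is
\[
-\tfrac12a^2+2Pa^2+4ua\,\nabla P^{\top}b+u^2\,b^{\top}\nabla^2P\,b ,
\]
which is at most $O(\varepsilon)$. Since $P\ge0$ and $\nabla P$ is
$\varepsilon$-Lipschitz, $\|\nabla P\|^2\le2\varepsilon P$. The mixed term is
therefore at most $2Pa^2+16\varepsilon\|b\|^2$ in absolute value, and the form
is at least $-\frac12a^2-20\varepsilon\|b\|^2\ge-\frac12$.

The critical points of $f$ are those with $u=0$ or $|u|\ge6$. Near any such
point $x^\circ$ we have $|f-f(x^\circ)|^{1/2}\le2|\partial_uf|$, so
Lemma~\ref{lem:transfer} applies with $\theta=\frac12$.

For large $t$ and $i=1,2$, put
\[
y_{i,t}=\big((-1)^{i+t}u_t,\ v_t\big),\qquad
\gamma_{i,t}=\big((-1)^{i+t}u_t(2p_t-\tfrac12),\ v_{t-1}-v_t\big),\qquad
w_t=(0,\ 2v_t-v_{t-1}).
\]
Then $\gamma_t=G(y_t)$ and $w_t=\bar y_t-\bar\gamma_t$. Also
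$y_{t+1}+\gamma_{t+1}=w_t+\gamma_t$, because
$u_{t+1}(1+4p_{t+1})=u_t(1-4p_t)$. The local problems are strongly convex, so
these identities imply \eqref{eq:local}--\eqref{eq:server}. Starting from a
large index, we obtain a bounded run of FedSLR with $\eta=1/(2L)$. Since
$\omega_t\to\infty$ and $\omega_{t+1}-\omega_t\to0$, every point $(0,v)$ with
$\|v\|=1$ is a cluster point of $(w_t)$. \qed

\end{document}
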